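\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{problem*}{Problem}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title[Stability of a metric projection in $L^p$]{Stability in $L^p$ of the metric projection onto power series with non-negative coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study, in the $L^p$-norms, the metric projection of $L^2([-1,1])$ onto the cone of power series with non-negative coefficients. The first main result gives the exact order of its modulus of continuity on the unit ball of $L^p$ for every $1<p<\infty$. The order is $\eps$ if $4/3<p<4$, it is $\eps\log\log(1/\eps)$ if $p=4/3$ or $p=4$, and it is $\eps(\log(1/\eps))^{|1-2/p|-1/2}$ otherwise. The proof rests on the second main result: Pollard's bound for Legendre partial sums holds, with a single constant, for the orthogonal projection onto the span of an arbitrary set of monomials. As an application, we determine for every set of integer exponents the values of $p\in(1,\infty)$ for which M\"untz--Legendre series converge in $L^p$.
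\end{abstract}

\maketitle

\section{Introduction}

\subsection{The metric projection in the $L^p$-norms}

Write $\N=\{0,1,2,\dots\}$ and consider, in the real Hilbert space $L^2([-1,1])$, the convex cone
\[
\mathcal{A}_+:=\bigg\{\sum_{n=0}^\infty c_nt^n\ \Big|\ c_n\ge0,\text{ the series converges in }L^2([-1,1])\bigg\}.
\]
Qiu and Wang \cite{QW} proved that $\mathcal A_+$ is closed. Thus each $w\in L^2([-1,1])$ has a unique best approximation $Pw\in\mathcal A_+$. They partitioned $L^2([-1,1])$ into cells, according to the set $S\subset\N$ of exponents occurring in $Pw$, and showed that $P$ is affine on each cell. Their explicit computations for power functions and indicator functions show $S$ changing as $w$ moves.

These changes are harmless in $L^2$, where every metric projection onto a closed convex set is a contraction. The Hilbert space theory says nothing about other norms, and this leads to the following

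\begin{problem*}
If two functions are close in $L^p$, how close in $L^p$ are their best approximations in $\mathcal A_+$?
\end{problem*}

For the cone of non-decreasing functions, the metric projection is a contraction in every $L^p$, cf.\ \cite{RWD}. For splines with one derivative of fixed order constrained to be non-negative, Lebair and Shen \cite{LS} derived uniform Lipschitz bounds in $L^\infty$ from Shadrin's theorem \cite{Sh} on orthogonal projections onto splines. The cone $\mathcal A_+$ constrains the derivatives of all orders, and the answer is different.

The size of $Pw$ is easy to control.

\begin{proposition}\label{prop-bdd}
For $1\le p\le\infty$ and $w\in L^2\cap L^p$, we have $\|Pw\|_p\le8\|w\|_p$.
\end{proposition}

Since $P$ is positively homogeneous, its continuity is measured by
\[
\omega_p(\eps):=\sup\Big\{\|Pw_1-Pw_2\|_p\ \Big|\ w_i\in L^2\cap L^p,\ \|w_i\|_p\le1,\ \|w_1-w_2\|_p\le\eps\Big\}.
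\]
For real $N\ge2$, set
\[
\Theta_p(N):=\begin{cases}
1&\text{if }4/3<p<4,\\
\log N&\text{if }p=4/3\text{ or }p=4,\\
N^{|1-2/p|-1/2}&\text{if }1<p<4/3\text{ or }4<p<\infty.
\end{cases}
\]

\begin{theorem}\label{thm-mod}
For every $1<p<\infty$ there are constants $c_p,C_p>0$ such that
\[
c_p\,\eps\,\Theta_p\Big(\log\frac1\eps\Big)\le\omega_p(\eps)\le C_p\,\eps\,\Theta_p\Big(\log\frac1\eps\Big)\quad\text{for all }0<\eps\le e^{-2}.
\]
In particular, $P$ is uniformly continuous on bounded sets for the $L^p$-norm, and it is Lipschitz for this norm if and only if $4/3<p<4$.
\end{theorem}

\begin{remark*}
It follows that $P$ extends continuously to $L^p([-1,1])$ for $1<p<2$. We do not determine $\omega_1$ or $\omega_\infty$.
\end{remark*}

\subsection{Orthogonal projections onto spans of monomials}

Let $I$ be $[-1,1]$ or $[0,1]$. For $S\subset\N$, let $Q_S$ be the orthogonal projection of $L^2(I)$ onto the closed span of $\{t^n\mid n\in S\}$. On the cell indexed by $S$, the map $P$ coincides with $Q_S$. Every finite set $S$ occurs, so we need estimates for $Q_S$ that are uniform in $S$.

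If $S=\{0,1,\dots,N\}$, then $Q_S$ is a Legendre partial sum operator. These operators are uniformly bounded on $L^p$ for $4/3<p<4$ by Pollard \cite{Po}, and for no other $p$ by \cite{Po} and Newman--Rudin \cite{NR}. Arithmetic progressions $S$ lead to Jacobi series, cf.\ \cite{Mu}, and the same interval appears for Laguerre functions \cite{AW}. These proofs use the Christoffel--Darboux formula, which is not available for a general $S$.

Put
\[
d(S):=\sup_{k\in\N}\#\big(S\cap[2^k,2^{k+1})\big).
\]
Thus $d(S)<\infty$ exactly when $S$ is a finite union of lacunary sequences. By convention, $\Theta_p(\infty)$ is $1$ for $4/3<p<4$ and $\infty$ otherwise.

\begin{theorem}\label{thm-lin}
For every $1<p<\infty$ there is a constant $C_p$ such that, for all $S\subset\N$ and $w\in L^2(I)\cap L^p(I)$,
\begin{equation}\label{lin}
\|Q_Sw\|_p\le C_p\,\Theta_p\big(2+d(S)\big)\,\|w\|_p .
\end{equation}
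In particular, if $4/3<p<4$, then all the projections $Q_S$ are bounded on $L^p(I)$ by one constant. The order in \eqref{lin} is attained by the sets $S=\{0,1,\dots,N\}$.
\end{theorem}

\begin{remark*}
The new assertion is the upper bound. The growth of Legendre and Jacobi partial sums outside Pollard's interval is classical, cf.\ \cite{Ca}; we include a short proof of the lower bound that also covers $p=4$.
\end{remark*}

\begin{remark*}
For $p\notin[4/3,4]$, the norms of the linear pieces of $P$ grow like a power of the number of monomials, yet $P$ loses only a power of a logarithm. The reason is that, at precision $\eps$, about $\log(1/\eps)$ exponents in each dyadic block suffice to represent an element of $\mathcal A_+$. Moreover, these exponents can be selected without changing the residual $w-Pw$; see \S\ref{sec-upper}.
\end{remark*}

\subsection{Applications to M\"untz--Legendre series}

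Let $S\subset\N$ be infinite. Orthonormalizing the monomials $t^n$, $n\in S$, in $L^2([0,1])$ and in increasing order, one obtains the M\"untz--Legendre polynomials, cf.\ \cite{BEZ}. The partial sums of the corresponding series of $w$ are the functions $Q_{S\cap[0,N]}w$.

\begin{theorem}\label{thm-ML}
Let $S\subset\N$ be infinite and $1<p<\infty$. The M\"untz--Legendre series of every $w\in L^p([0,1])$ converges in $L^p([0,1])$ if and only if $4/3<p<4$ or $d(S)<\infty$.
\end{theorem}

So the range of mean convergence is always either $(1,\infty)$ or exactly Pollard's interval.

\begin{remark*}
The case $d(S)<\infty$ is close to the known theory of quasi-lacunary M\"untz spaces, cf.\ \cite{GL,GaL}. We know of no earlier mean convergence theorem valid for arbitrary $S$. The existence of some basis in a M\"untz space, discussed in \cite{GL,Lu}, is a different question: here the system is prescribed and the series is taken for all $w\in L^p$.
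\end{remark*}

\subsection{Notation and first reductions}\label{sec-red}

The constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $p$ and on the order of any derivative involved. They never depend on $S$. We write $p'=p/(p-1)$, and $\supp f$ denotes the set of exponents occurring in a polynomial $f$.

For $\Sigma\subset\N$, let $P_\Sigma$ be the metric projection of $L^2(I)$ onto the closed convex cone generated by $\{t^n\mid n\in\Sigma\}$. Thus $P=P_\N$ when $I=[-1,1]$. By the classical description of projections onto cones (cf.\ \cite[Proposition 1.3]{QW}), a polynomial $f$ with non-negative coefficients and $\supp f\subset\Sigma$ equals $P_\Sigma w$ if and only if
\begin{equation}\label{kkt}
\int_I(w-f)\,t^n\,dt\le0\quad\text{for all $n\in\Sigma$, with equality for }n\in\supp f.
\end{equation}

Even and odd functions on $[-1,1]$ are orthogonal. Hence $P_\Sigma$ and $Q_\Sigma$ act separately on the even and odd parts of $w$, as the corresponding projections on $[0,1]$ for the even and odd elements of $\Sigma$. Also $P_{\Sigma\cap[0,N]}w\to P_\Sigma w$ and $Q_{\Sigma\cap[0,N]}w\to Q_\Sigma w$ in $L^2$, because these are projections onto increasing convex sets with dense union. By Fatou's lemma, it therefore suffices to prove our upper bounds on $[0,1]$ for finite sets of exponents, with constants independent of the set. The passage to $[-1,1]$ doubles the constant in a norm inequality.

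\section{Boundedness of the orthogonal projections}

In this section we prove Theorem \ref{thm-lin}. Until \S\ref{sec-sharp}, we take $I=[0,1]$ and $S$ finite and non-empty. Since $Q_S$ is self-adjoint, we may assume $p\ge2$. Set
\[
\kappa=1-\frac2p\in[0,1),\qquad\alpha_n=n+\frac1p,\qquad\beta_n=n+\frac1{p'}=\alpha_n+\kappa .
\]

\subsection{Transfer to the real line}

We use $\widehat f(\xi)=\int f(x)e^{-ix\xi}dx$ and write $b(D)$ for the Fourier multiplier with symbol $b$. Let $\chi$ be multiplication by $\one_{(-\infty,0)}$, and define
\[
W(\xi)=\prod_{n\in S}\frac{\beta_n-i\xi}{\alpha_n+i\xi},\qquad R=W(D)\,\chi\,W^{-1}(D).
\]
The map $Uw(x)=e^{-x/p}w(e^{-x})$ is an isometry of $L^p([0,1])$ onto $L^p(0,\infty)$. For $p=2$, the next lemma is the usual formula for the projection onto a model space; see \cite{FL} for this view of M\"untz spaces.

\begin{lemma}\label{lem-transfer}
The operator $R$ is bounded on $L^p(\R)$. It is the identity on $L^p(-\infty,0)$ and equals $UQ_SU^{-1}$ on $L^p(0,\infty)$.
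\end{lemma}

\begin{proof}
By partial fractions, $W(D)$ is $\pm\mathrm{Id}$ plus convolution with a linear combination of the functions $e^{-\alpha_nx}\one_{x>0}$. Likewise, $W^{-1}(D)$ is $\pm\mathrm{Id}$ plus convolution with $\sum_{n\in S}c_ne^{\beta_nx}\one_{x<0}$ for some constants $c_n$. So $R$ is bounded. Since $W^{-1}(D)$ preserves $L^p(-\infty,0)$, the operator $R$ is the identity there.

The map $U$ sends the range of $Q_S$ to the span of the functions $e^{-\alpha_nx}\one_{x>0}$, $n\in S$. It sends the kernel of $Q_S$ to the set of $f$ with $\int_0^\infty f(y)e^{-\beta_ny}dy=0$ for all $n\in S$. For such $f$ and $x<0$,
\[
W^{-1}(D)f(x)=\sum_{n\in S}c_ne^{\beta_nx}\int_0^\infty f(y)e^{-\beta_ny}dy=0,
\]
so $Rf=0$. If instead $f=e^{-\alpha_nx}\one_{x>0}$, then $W^{-1}\widehat f=W^{-1}/(\alpha_n+i\xi)$ is a linear combination of the functions $1/(\beta_m-i\xi)$, $m\in S$. Hence $W^{-1}(D)f$ is supported in $(-\infty,0]$, and $Rf=f$.
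\end{proof}

\subsection{The phase and the amplitude of $W$}

Write $W=ae^{-i\phi}$, where $a=|W|$ is even and
\[
\phi(\xi)=\sum_{n\in S}\Big(\arctan\frac\xi{\alpha_n}+\arctan\frac\xi{\beta_n}\Big)
\]
is odd. For $\lambda,\xi>0$, put $\nu(\lambda,\xi)=2\lambda\xi^2(\lambda^2+\xi^2)^{-2}$. Differentiation gives
\begin{align*}
\delta(\xi)&:=-\xi\phi''(\xi)=\sum_{n\in S}\big(\nu(\alpha_n,\xi)+\nu(\beta_n,\xi)\big),\\
\gamma(\xi)&:=-\xi(\log a)'(\xi)=\sum_{n\in S}\int_{\alpha_n}^{\beta_n}\nu(\lambda,\xi)\,d\lambda .
\end{align*}

\begin{lemma}\label{lem-symbol}
On $(0,\infty)$ the following hold.
\begin{itemize}
\item[(i)] $\xi^2\delta$ increases, $\xi^{-2}\delta$ decreases, and $|\xi^{r-1}\phi^{(r)}|\lesssim\delta$ for each $r\ge2$.
\item[(ii)] $\delta\lesssim\min(1,\xi^2)$ and $\xi\delta\lesssim2+d(S)$.
\item[(iii)] $0\le\gamma\lesssim\delta$, and $|(\xi\partial_\xi)^r\gamma|\lesssim1$ for each $r\ge0$.
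\item[(iv)] $1\le a(\xi)/a(\eta)\lesssim(\eta/\xi)^\kappa$ whenever $\xi\le\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\nu(\lambda,\xi)\asymp\min(\lambda\xi^{-2},\xi^2\lambda^{-3})$ and $\alpha_n\asymp\beta_n\asymp n+1$. Assertion (i) holds term by term, by scaling and the bound $|\xi^{r-1}\arctan^{(r)}\xi|\lesssim\min(\xi^2,\xi^{-2})$. The first bound in (ii) follows by summing over all $n\in\N$. For the second, sum $\xi\nu(\lambda,\xi)\lesssim\min(\lambda/\xi,\xi/\lambda)$ over dyadic blocks. Assertion (iii) follows from $\nu(\lambda,\xi)\asymp\nu(\alpha_n,\xi)$ for $\lambda\in[\alpha_n,\beta_n]$, from $|(\xi\partial_\xi)^r\nu|\lesssim\nu$, and from (ii).

For (iv), note that $[\alpha_n,\beta_n]$ is a subinterval of $[n,n+1]$ of length $\kappa$. Therefore
\[
\gamma(\xi)\le\kappa\sum_{n\in\N}\ \sup_{n\le\lambda\le n+1}\nu(\lambda,\xi)\le\kappa\int_0^\infty\big(\nu+|\partial_\lambda\nu|\big)\,d\lambda\le\kappa+\frac C\xi .
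\]
Now integrate $\gamma(\xi)\,d\xi/\xi$, using this bound for $\xi\ge1$ and $\gamma\lesssim\xi^2$ for $\xi\le1$.
\end{proof}

For $k\in\Z$, set
\[
a_k=a(2^k),\quad\delta_k=\delta(2^k),\quad x_k=\phi'(2^k),\quad\ell_k=2^{-k}+\delta_k,\quad m_k=2^k\ell_k\ge1,
\]
and $\rho_k(x)=(1+|x-x_k|/\ell_k)^{-2}$. We shall see that the part of the kernel of $W(D)$ with frequency about $2^k$ is concentrated within distance about $\ell_k$ of $x_k$. By Lemma \ref{lem-symbol},
\begin{equation}\label{scales}
\ell_k/\ell_j\le4^{|j-k|},\qquad x_k-x_{k+1}\asymp\delta_k,\qquad m_k\lesssim2+d(S).
\end{equation}
The interaction between two frequencies is governed by the matrix
\[
T_{jk}=2^{-|j-k|/2}\,\frac{a_j}{a_k}\Big(\frac{\ell_k}{\ell_j}\Big)^{\kappa/2},\qquad j,k\in\Z .
\]

\begin{lemma}\label{lem-matrix}
We have $\|T\|_{\ell^p\to\ell^p}\lesssim\Theta_p(2+d(S))$.
\end{lemma}

\begin{proof}
Put $N=2+d(S)$ and $r=|j-k|$. We claim that
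\begin{equation}\label{Tbound}
T_{jk}\lesssim\min\big(2^{(\kappa-1/2)r},\ N^{\kappa/2}2^{(\kappa-1)r/2}\big).
\end{equation}
Since $\ell_j\ge2^{-j}$, we have $\ell_k/\ell_j\le m_k2^{j-k}\lesssim N2^{j-k}$. Moreover, $a_j/a_k\le1$ for $j\ge k$ and $a_j/a_k\lesssim2^{\kappa r}$ for $j<k$. This gives the second bound in both cases. For $j\ge k$, the first bound follows from \eqref{scales}.

Let $j<k$. Let $i$ be the least integer in $[j,k]$ with $4^{i-j}\delta_j\ge1$, and let $i=k$ if there is none. For $\xi\ge2^j$ we have $\gamma(\xi)\lesssim\delta(\xi)\le(2^{-j}\xi)^2\delta_j$. So, if $i>j$, then $\log(a_j/a_i)\lesssim4^{i-j}\delta_j\le4$. In all cases, Lemma \ref{lem-symbol}(iv) now gives $a_j/a_k\lesssim2^{\kappa(k-i)}$.

We also have $\ell_k/\ell_j\lesssim4^{i-j}$. For $i=k$ this is \eqref{scales}, and for $i<k$ it follows from $\delta_k\lesssim1\le4^{i-j}\delta_j$. Hence $(a_j/a_k)(\ell_k/\ell_j)^{\kappa/2}\lesssim2^{\kappa r}$, which proves \eqref{Tbound}.

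Using the first bound for $2^r\le N$ and the second for $2^r>N$, Young's inequality yields
\[
\|T\|_{\ell^p\to\ell^p}\lesssim\sum_{1\le2^r\le N}2^{(\kappa-1/2)r}+N^{\kappa-1/2}\lesssim\Theta_p(N).\qedhere
\]
\end{proof}

\subsection{Oscillatory integrals}

Let $m\ge1$, and let $\varphi$ range over a bounded set of real functions in $C^\infty(0,\infty)$. When $m\ge2$, assume also that $-\varphi''\asymp1$ on compact sets. For smooth $b$ supported in $[1/8,8]$, put
\[
\mathcal I_b(X)=\int b(\zeta)\,e^{im(X\zeta-\varphi(\zeta))}\,d\zeta,\qquad X\in\R .
\]
When $m\ge2$, let $\Omega=\varphi'([1/16,16])$. For $X\in\Omega$, define $\zeta_X$ by $\varphi'(\zeta_X)=X$ and set $\Phi(X)=X\zeta_X-\varphi(\zeta_X)$. Then $\Phi'(X)=\zeta_X$. So $-\Phi''\asymp1$, and each derivative of $\Phi$ is uniformly bounded on the bounded interval $\Omega$.

\begin{lemma}\label{lem-osc}
We have
\begin{equation}\label{osc1}
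|\mathcal I_b(X)|\lesssim\|b\|_{C^2}\,m^{-1/2}(1+|X|)^{-2}.
\end{equation}
If $m\ge2$ and $b$ ranges over a bounded set in $C^\infty$, then
\begin{equation}\label{osc2}
\mathcal I_b(X)=m^{-1/2}A_b(X)e^{im\Phi(X)}+O\big(m^{-3/2}(1+|X|)^{-2}\big),
\end{equation}
where $A_b$ is supported in the interior of $\Omega$ and ranges over a bounded set in $C^\infty$.
\end{lemma}

\begin{proof}
If $|X|$ exceeds a suitable constant, or if $m\ge2$ and $X\notin\Omega$, then $|X-\varphi'|\gtrsim1+|X|$ on the support of $b$. Two integrations by parts then give $|\mathcal I_b(X)|\lesssim\|b\|_{C^2}m^{-2}(1+|X|)^{-2}$.

For bounded $X$, the estimate \eqref{osc1} is trivial when $m<2$ and is van der Corput's lemma \cite[Chapter VIII]{St} when $m\ge2$. For $X\in\Omega$, \eqref{osc2} is the stationary phase formula, with
\[
A_b(X)=e^{i\pi/4}(2\pi)^{1/2}|\varphi''(\zeta_X)|^{-1/2}b(\zeta_X).
\]
Its error term is uniform over bounded sets of phases with $|\varphi''|$ bounded below \cite[Theorem 7.7.5]{Ho}.
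\end{proof}

We apply this with $m=m_k$ and
\[
\varphi(\zeta)=\varphi_k(\zeta)=m_k^{-1}\big(\phi(2^k\zeta)-\phi(2^k)-2^kx_k(\zeta-1)\big).
\]
We have $\varphi_k(1)=\varphi_k'(1)=0$, and $2^k\delta_k\ge m_k/2$ when $m_k\ge2$. So the hypotheses hold uniformly in $k$ and $S$, by Lemma \ref{lem-symbol}(i). With $x=x_k+\ell_kX$ and a real constant $\theta_k$,
\begin{equation}\label{rescale}
\int b(2^{-k}\xi)\,e^{i(x\xi-\phi(\xi))}d\xi=2^ke^{i\theta_k}\mathcal I_b(X)=O\big(\|b\|_{C^2}\,2^{k/2}\ell_k^{-1/2}\rho_k(x)\big).
\end{equation}
Since $\phi$ is odd, the same bound holds with $b(-2^{-k}\xi)$ in place of $b(2^{-k}\xi)$.

\subsection{Decomposition of $R$}

Fix $0\le\psi\in C_c^\infty((1/2,2))$ with $\sum_k\psi(2^{-k}\xi)=1$ for $\xi>0$. For $\sigma,\tau\in\{+,-\}$, set $\psi_k^\sigma(\xi)=\psi(\sigma2^{-k}\xi)$ and
\[
R_{jk}^{\sigma\tau}=(W\psi_j^\sigma)(D)\,\chi\,(W^{-1}\psi_k^\tau)(D).
\]
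This operator has the kernel
\begin{equation}\label{kernel}
R_{jk}^{\sigma\tau}(x,y)=\int_0^\infty h(x+u)\,\overline{\tilde h(y+u)}\,du,
\end{equation}
where
\[
h(x)=\frac1{2\pi}\int a\psi_j^\sigma\,e^{i(x\xi-\phi(\xi))}d\xi,\qquad\tilde h(y)=\frac1{2\pi}\int a^{-1}\psi_k^\tau\,e^{i(y\eta-\phi(\eta))}d\eta .
\]
By Lemma \ref{lem-symbol}(iii), the functions $\zeta\mapsto(a(2^k\zeta)/a_k)^{\pm1}$ form a bounded set in $C^\infty(0,\infty)$.

Call $(j,k,\sigma,\tau)$ \emph{near} if $\sigma=\tau$ and $|j-k|\le2$, and \emph{far} otherwise. Let $\mathcal S_0$ be the space of functions whose Fourier transforms lie in $C_c^\infty(\R\setminus\{0\})$. It is dense in $L^p(\R)$ and in $L^{p'}(\R)$. For $f,g\in\mathcal S_0$, the integral $\int g\,Rf$ is a finite sum of the terms $\int g\,R_{jk}^{\sigma\tau}f$.

\begin{lemma}\label{lem-far}
For $f,g\in\mathcal S_0$,
\[
\sum_{\rm far}\Big|\int g\,R_{jk}^{\sigma\tau}f\Big|\lesssim\|T\|_{\ell^p\to\ell^p}\|f\|_p\|g\|_{p'} .
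\]
\end{lemma}

\begin{proof}
For far indices, $|\xi-\eta|\gtrsim2^{\max(j,k)}$ on the support of $\psi_j^\sigma(\xi)\psi_k^\tau(\eta)$. Insert $e^{-su}$ in \eqref{kernel}, integrate in $u$ and let $s\downarrow0$. This gives
\[
R_{jk}^{\sigma\tau}(x,y)=\frac i{4\pi^2}\iint\frac{a(\xi)\psi_j^\sigma(\xi)\psi_k^\tau(\eta)}{a(\eta)(\xi-\eta)}\,e^{i(x\xi-\phi(\xi))}e^{-i(y\eta-\phi(\eta))}\,d\xi\,d\eta .
\]
The amplitude equals $2^{-\max(j,k)}(a_j/a_k)B(\sigma2^{-j}\xi,\tau2^{-k}\eta)$, where $B$ is supported in $[1/2,2]^2$ and ranges over a bounded set in $C^\infty$. Expand $B$ in a Fourier series on $[0,2\pi]^2$, and multiply each variable's exponentials by a fixed cutoff supported in $[1/4,4]$ and equal to $1$ on $[1/2,2]$. The coefficients decay rapidly, so \eqref{rescale} may be applied term by term:
\[
|R_{jk}^{\sigma\tau}(x,y)|\lesssim2^{-|j-k|/2}\,\frac{a_j}{a_k}\,\frac{\rho_j(x)\rho_k(y)}{(\ell_j\ell_k)^{1/2}} .
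\]
Consequently $|\int g\,R_{jk}^{\sigma\tau}f|\lesssim T_{jk}G_jF_k$, where
\[
F_k=\ell_k^{1/p}\cdot\frac1{\ell_k}\int\rho_k|f|,\qquad G_j=\ell_j^{1/p'}\cdot\frac1{\ell_j}\int\rho_j|g| .
\]

Let $\mu$ be the measure on the upper half-plane with mass $\ell_k$ at $(x_k,\ell_k)$ for each $k$. Given an interval $J$, consider the indices $k$ with $x_k\in J$ and $\ell_k\le|J|$. For these, $\sum2^{-k}\le2|J|$. Also $\sum\delta_k\lesssim|J|$: by \eqref{scales}, the non-overlapping intervals $[x_{k+1},x_k]$ have length $\asymp\delta_k$ and lie in a fixed dilate of $J$. Thus $\mu(J\times(0,|J|])\lesssim|J|$.

By Carleson's theorem \cite[Theorem I.5.6]{Ga}, the Poisson integral therefore maps $L^q(\R)$ boundedly into $L^q(\mu)$ for $1<q<\infty$. Since $\ell_k^{-1}\int\rho_k|f|$ is comparable to the Poisson integral of $|f|$ at $(x_k,\ell_k)$, we get $\|F\|_{\ell^p}\lesssim\|f\|_p$. Likewise $\|G\|_{\ell^{p'}}\lesssim\|g\|_{p'}$, and the lemma follows.
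\end{proof}

\begin{lemma}\label{lem-near}
For $f,g\in\mathcal S_0$,
\[
\sum_{\rm near}\Big|\int g\,R_{jk}^{\sigma\tau}f\Big|\lesssim\|f\|_p\|g\|_{p'} .
\]
\end{lemma}

\begin{proof}
By complex conjugation we may take $\sigma=\tau=+$. Fix the value of $j-k$ and write $R_k=R_{jk}^{++}$. Put $m=m_k$, $x=x_k+\ell_kX$, $y=x_k+\ell_kY$ and $K(X,Y)=4\pi^2\ell_kR_k(x,y)$. By \eqref{kernel} and \eqref{rescale},
\[
K(X,Y)=m^2\int_0^\infty\mathcal I_b(X+u)\,\overline{\mathcal I_{\tilde b}(Y+u)}\,du,
\]
where $b(\zeta)=\psi(2^{k-j}\zeta)a(2^k\zeta)/a_k$ and $\tilde b(\zeta)=\psi(\zeta)a_k/a(2^k\zeta)$. We claim that
\begin{equation}\label{hilb}
K(X,Y)=\frac{v_1(X)v_2(Y)}{X-Y}\one_{|X-Y|>1/m}+O\Big(\frac m{(1+m|X-Y|)^2}+\frac1{(1+|X-Y|)^2}\Big)
\end{equation}
for some functions $v_1,v_2$ with $|v_1|,|v_2|\lesssim1$.

If $m<2$, then \eqref{osc1} gives $|K|\lesssim(1+|X-Y|)^{-2}$, and we take $v_1=v_2=0$. Let $m\ge2$. By \eqref{osc2}, up to an error $O((1+|X-Y|)^{-2})$, the kernel $K$ equals
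\[
K_0(X,Y)=m\int_0^\infty A_b(X+u)\overline{A_{\tilde b}(Y+u)}\,e^{im(\Phi(X+u)-\Phi(Y+u))}du .
\]
Clearly $|K_0|\lesssim m$, which settles the range $|X-Y|\le1/m$.

On $\Omega^2$, write $\Phi'(X)-\Phi'(Y)=(X-Y)q(X,Y)$. Then $q(X,Y)=\int_0^1\Phi''(Y+s(X-Y))\,ds$ has bounded derivatives, and $-q\asymp1$. So the function $B(X,Y)=A_b(X)\overline{A_{\tilde b}(Y)}/q(X,Y)$, extended by zero, ranges over a bounded set in $C^\infty(\R^2)$. For $X\ne Y$,
\begin{align*}
K_0(X,Y)&=\frac1{i(X-Y)}\int_0^\infty B(X+u,Y+u)\,\partial_ue^{im(\Phi(X+u)-\Phi(Y+u))}du\\
&=\frac{iB(X,Y)e^{im(\Phi(X)-\Phi(Y))}}{X-Y}+O\Big(\frac1{m|X-Y|^2}\Big),
\end{align*}
by two integrations by parts. Finally,
\[
B(X,Y)=B(X,X)\one_\Omega(Y)+O\big(|X-Y|\one_\Omega(X)\one_\Omega(Y)\big).
\]
This proves \eqref{hilb} with $v_1(X)=iB(X,X)e^{im\Phi(X)}$ and $v_2=\one_\Omega e^{-im\Phi}$.

Let $\mathcal H$ be the Hilbert transform and $\mathcal M$ the Hardy--Littlewood maximal operator. Cotlar's inequality bounds every truncation of $\mathcal Hf$ pointwise by a constant times $\mathcal M\mathcal Hf+\mathcal Mf$. Hence \eqref{hilb} gives
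\[
|R_kf|\lesssim\mathcal M\mathcal H(u_kf)+\mathcal Mf
\]
for some functions $u_k$ with $|u_k|\lesssim1$. Both $\mathcal M$ and $\mathcal H$ are bounded on $L^p(\ell^2)$, see \cite{FS,St}. So the map $(f_k)\mapsto(R_kf_k)$ is bounded on $L^p(\ell^2)$.

Let $\Delta_k=\psi_0(2^{-k}D)$, where $\psi_0\in C_c^\infty(\R\setminus\{0\})$ is even and equals $1$ for $1/8\le|\xi|\le8$. Then $R_k=\Delta_kR_k\Delta_k$, and the Littlewood--Paley inequality gives
\[
\sum_k\Big|\int g\,R_kf\Big|\le\Big\|\Big(\sum_k|R_k\Delta_kf|^2\Big)^{1/2}\Big\|_p\Big\|\Big(\sum_k|\Delta_kg|^2\Big)^{1/2}\Big\|_{p'}\lesssim\|f\|_p\|g\|_{p'}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm-lin}}\label{sec-sharp}

Lemmas \ref{lem-matrix}, \ref{lem-far} and \ref{lem-near} give $\|R\|_{p\to p}\lesssim\Theta_p(2+d(S))$. By Lemma \ref{lem-transfer} and \S\ref{sec-red}, this proves \eqref{lin}.

Write $Q_N=Q_{\{0,\dots,N\}}$. Its norm is the same for the two intervals $I$, by an affine change of variable. The last assertion of the theorem is the following lemma.

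\begin{lemma}\label{lem-leg}
For $1<p<\infty$ and $N\ge2$, we have $\|Q_N\|_{p\to p}\gtrsim\Theta_p(N)$.
\end{lemma}

\begin{proof}
Take $I=[-1,1]$. By duality and the trivial bound $\|Q_N\|_{p\to p}\ge1$, we may assume that $p\ge4$ and that $N$ is large. Let $L_N$ be the Legendre polynomial with $L_N(1)=1$. Then $J_N=(L_N-L_{N+1})/(1-t)$ is the Jacobi polynomial with parameters $(1,0)$. By the Christoffel--Darboux formula, the kernel of $Q_N$ is
\begin{equation}\label{CD}
\frac{N+1}2\Big[L_N(x)J_N(y)+\frac{1-x}{x-y}\big(L_N(x)J_N(y)-J_N(x)L_N(y)\big)\Big].
\end{equation}
By \cite[Theorem 8.21.13]{Sz}, for $1/N\le\theta\le1$ we have
\begin{align*}
L_N(\cos\theta)&=N^{-1/2}k_0(\theta)\big[\cos((N+\tfrac12)\theta-\tfrac\pi4)+O(1/(N\theta))\big],\\
J_N(\cos\theta)&=N^{-1/2}k_1(\theta)\big[\cos((N+1)\theta-\tfrac{3\pi}4)+O(1/(N\theta))\big],
\end{align*}
with $k_0\asymp\theta^{-1/2}$ and $k_1\asymp\theta^{-3/2}$.

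Restrict $x=\cos\theta$ to the set $E$ where $N^{-1}\le\theta\le N^{-2/3}$, and $y=\cos\vartheta$ to the set $F$ where $N^{-1/3}\le\vartheta\le1$. The first term of \eqref{CD} defines a rank one operator $L^p(F)\to L^p(E)$ of norm
\[
\asymp N\|L_N\|_{L^p(E)}\|J_N\|_{L^{p'}(F)}\asymp\|\theta^{-1/2}\|_{L^p(E)}\|\vartheta^{-3/2}\|_{L^{p'}(F)}.
\]
Since $|dx|\asymp\theta\,d\theta$, this is $\asymp N^{1/2-2/p}$ for $p>4$ and $\asymp(\log N)^{1/4}(\log N)^{3/4}$ for $p=4$. The second term of \eqref{CD} is
\[
O(\theta^{1/2}\vartheta^{-5/2})=O(N^{-1/3}\theta^{-1/2}\vartheta^{-3/2}),
\]
so it contributes only $O(N^{-1/3}\Theta_p(N))$ to the norm.
\end{proof}

\section{Stability of the metric projection}

In this section we prove Proposition \ref{prop-bdd} and Theorem \ref{thm-mod}. In \S\ref{sec-bdd} and \S\ref{sec-upper}, we take $I=[0,1]$ and $\Sigma\subset\N$ finite.

\subsection{Proof of Proposition \ref{prop-bdd}}\label{sec-bdd}

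By \S\ref{sec-red}, it suffices to show that
\begin{equation}\label{four}
\|P_\Sigma w\|_p\le4\|w\|_p .
\end{equation}
Let $f=P_\Sigma w=\sum c_nt^n$ and $0<s\le1$. Denote by $w^*$ the decreasing rearrangement of $|w|$, and put $\mathcal K=\int_0^sw^*$. Then $\int wh\le\mathcal K$ whenever $0\le h\le1$ and $\int h\le s$. Split $f=f_1+f_2$, where $f_1$ consists of the terms with $s(n+1)\ge1$.

If $n$ is the smallest exponent in $f_1$, then \eqref{kkt} gives
\[
\mathcal K\ge\int wt^n=\int ft^n\ge\sum_{m\ge n}\frac{c_m}{m+n+1}\ge\frac12\|f_1\|_1 .
\]
If $n$ is the largest exponent in $f_2$, then
\[
\mathcal K\ge s(n+1)\int wt^n\ge s(n+1)\sum_{m\le n}\frac{c_m}{m+n+1}\ge\frac s2\|f_2\|_\infty .
\]
Hence $\int_0^sf^*\le\|f_1\|_1+s\|f_2\|_\infty\le4\int_0^sw^*$ for all $s$. The Hardy--Littlewood--P\'olya majorization inequality now gives \eqref{four}. \qed

\subsection{The upper bound in Theorem \ref{thm-mod}}\label{sec-upper}

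The first lemma is the usual way to bound a piecewise linear map, cf.\ \cite{LS}.

\begin{lemma}\label{lem-cells}
For $w_1,w_2\in L^2\cap L^p$,
\[
\|P_\Sigma w_1-P_\Sigma w_2\|_p\lesssim\Theta_p(2+d(\Sigma))\,\|w_1-w_2\|_p .
\]
\end{lemma}

\begin{proof}
Put $z_s=(1-s)w_1+sw_2$. For $S\subset\Sigma$, consider the set of $s\in[0,1]$ such that $Q_Sz_s$ has non-negative coefficients and $\int(z_s-Q_Sz_s)t^n\le0$ for all $n\in\Sigma$. This set is a closed interval, possibly empty, on which $P_\Sigma z_s=Q_Sz_s$ by \eqref{kkt}. Again by \eqref{kkt}, these finitely many intervals cover $[0,1]$. Subdivide $[0,1]$ at their endpoints and apply Theorem \ref{thm-lin} on each piece, noting that $d(S)\le d(\Sigma)$.
\end{proof}

The second lemma uses moment matching, a device familiar from the approximation of mixtures, cf.\ \cite{GV}. It is essential here that no new exponent is introduced.

\begin{lemma}\label{lem-thin}
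Let $f$ be a polynomial with non-negative coefficients, and let $M\ge1$ be an integer. There is a polynomial $\tilde f$ with non-negative coefficients such that
\[
\supp\tilde f\subset\supp f,\qquad d(\supp\tilde f)\le M,\qquad\|f-\tilde f\|_p\le4\,(2/3)^M\|f\|_p .
\]
\end{lemma}

\begin{proof}
Write $f=\sum c_nt^n$ and keep the constant term. Fix a block $[A,2A)$ with $A=2^k$; the sums below run over the exponents of $f$ in this block. By Carath\'eodory's theorem for cones in $\R^M$, there are numbers $\tilde c_n\ge0$, at most $M$ of them non-zero, such that $\sum\tilde c_nn^i=\sum c_nn^i$ for $0\le i<M$.

Let $t=e^{-x}$ with $x\ge0$. Then
\[
t^n=e^{-2Ax}\sum_{i<M}\frac{((2A-n)x)^i}{i!}+r_n(x),
\]
where
\[
0\le r_n(x)\le e^{-2Ax}\sum_{i\ge M}\frac{(Ax)^i}{i!}\le(2/3)^Me^{-Ax/2}.
\]
The first part is a polynomial in $n$ of degree less than $M$, so it cancels in $\sum(c_n-\tilde c_n)t^n$. Since $\sum\tilde c_n=\sum c_n$ and $n/4\le A/2$, we obtain
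\[
\Big|\sum(c_n-\tilde c_n)t^n\Big|\le(2/3)^Me^{-Ax/2}\sum c_n\le(2/3)^M\sum c_nt^{n/4}.
\]
Summing over the blocks gives $|f(t)-\tilde f(t)|\le(2/3)^Mf(t^{1/4})$. Finally, $\|f(t^{1/4})\|_p\le4^{1/p}\|f\|_p$.
\end{proof}

Now let $\|w_1\|_p,\|w_2\|_p\le1$ and $\|w_1-w_2\|_p\le\eps\le e^{-2}$. Let $M$ be the least integer with $(2/3)^M\le\eps$. Put $f_i=P_\Sigma w_i$, and let $\tilde f_i$ be given by Lemma \ref{lem-thin}. By \eqref{four}, $\|f_i-\tilde f_i\|_p\le16\eps$. Define
\[
\tilde w_i=w_i-f_i+\tilde f_i,\qquad\Sigma_0=\supp\tilde f_1\cup\supp\tilde f_2\subset\Sigma .
\]
The residual $\tilde w_i-\tilde f_i$ equals $w_i-f_i$, and $\supp\tilde f_i\subset\supp f_i$. Therefore \eqref{kkt} shows that $P_{\Sigma_0}\tilde w_i=\tilde f_i$ for $i=1,2$.

Since $d(\Sigma_0)\le2M$ and $\|\tilde w_1-\tilde w_2\|_p\le33\eps$, Lemma \ref{lem-cells} applied to $\Sigma_0$ gives
\[
\|f_1-f_2\|_p\le32\eps+\|\tilde f_1-\tilde f_2\|_p\lesssim\eps\,\Theta_p(2+2M)\lesssim\eps\,\Theta_p\big(\log(1/\eps)\big).
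\]
The constant does not depend on $\Sigma$. By \S\ref{sec-red}, the upper bound for $\omega_p$ follows. For $4/3<p<4$, Lemma \ref{lem-cells} and \S\ref{sec-red} show directly that $P$ is Lipschitz. \qed

\subsection{The lower bound in Theorem \ref{thm-mod}}

Here $I=[-1,1]$. Non-negative constant functions show that $\omega_p(\eps)\ge\eps$, so we may assume that $\eps$ is small. We shall find a segment of exponentially small length on which $P$ varies as fast as $Q_N$ can.

Let $N\ge2$. Choose $h$ with $\|h\|_{p'}=1$ and $\|Q_Nh\|_{p'}\ge\frac12\|Q_N\|_{p\to p}$, and set
\[
u=\frac{Q_Nh}{\|Q_Nh\|_{p'}},\qquad g=|u|^{p'-1}\operatorname{sgn}u .
\]
Then $\|g\|_p=1$, and Lemma \ref{lem-leg} gives
\begin{equation}\label{gbig}
\|Q_Ng\|_p\ge\int h\,Q_Ng=\|Q_Nh\|_{p'}\gtrsim\Theta_p(N).
\end{equation}
The Legendre polynomial $L_k$ is bounded by $1$ on $[-1,1]$, and its coefficients are bounded by $4^k$. Expanding $u$ in Legendre polynomials gives $\|u\|_\infty\le2(N+1)^2$. Hence there is $C_1=C_1(p)$ such that $\|g-Q_Ng\|_\infty$ and all coefficients of $Q_Ng$ are at most $C_1^N$ in absolute value.

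For $k\ge1$, the moment $\int_{-1}^1L_kt^n\,dt$ vanishes if $n<k$ or $n-k$ is odd. Otherwise it equals
\[
\frac2{n+k+1}\prod_{i=1}^{k-1}\frac{n-k+1+i}{n-k+1+2i}\ \ge\ \frac{2^{-k}}{n+1}.
\]
So $v=L_{N+1}+L_{N+2}$ is orthogonal to $t^n$ for $n\le N$, while $\int vt^n\ge2^{-N-2}/(n+1)$ for $n>N$. Put
\[
f=\frac1{12(N+1)}\sum_{n=0}^Nt^n,\qquad w_s=f-\frac v{12}+sg .
\]
We claim that, for a suitable $C_2=C_2(p)\ge2$,
\begin{equation}\label{segment}
Pw_s=f+sQ_Ng\quad\text{for }0\le s\le C_2^{-N}.
\end{equation}
Indeed, if $C_2$ is large, the right-hand side has positive coefficients. The residual $-v/12+s(g-Q_Ng)$ is orthogonal to $t^n$ for $n\le N$. For $n>N$, its integral against $t^n$ is at most
\[
\frac1{n+1}\Big(-\frac{2^{-N-2}}{12}+2sC_1^N\Big)\le0 .
\]
Thus \eqref{segment} follows from \eqref{kkt}.

Take $N=\lfloor\log(1/\eps)/\log C_2\rfloor$. Since $\|w_0\|_\infty\le1/4$, both $w_0$ and $w_\eps$ lie in the unit ball of $L^p$, and their distance is $\eps$. By \eqref{gbig} and \eqref{segment},
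\[
\omega_p(\eps)\ge\eps\|Q_Ng\|_p\gtrsim\eps\,\Theta_p\big(\log(1/\eps)\big).
\]
This completes the proof of Theorem \ref{thm-mod}. \qed

\section{Applications to M\"untz--Legendre series}

\begin{proof}[Proof of Theorem \ref{thm-ML}]
Write $S_N=S\cap[0,N]$. Suppose that $4/3<p<4$ or $d(S)<\infty$. By Theorem \ref{thm-lin}, the operators $Q_{S_N}$ are uniformly bounded on $L^p([0,1])$. Hence they converge strongly to the identity on the closed span $Z$ of $\{t^n\mid n\in S\}$ in $L^p$. Given $w\in L^p$, let $z\in Z$ be a weak cluster point of $(Q_{S_N}w)_N$. Then $Q_{S_N}z=Q_{S_N}w$ for every $N$, and so $Q_{S_N}w\to z$ in $L^p$.

Conversely, suppose that $d(S)=\infty$, that $p\notin(4/3,4)$, and that every series converges. Then $\sup_N\|Q_{S_N}\|_{p\to p}<\infty$ by the uniform boundedness principle. By duality we may assume $p\ge4$. In the rest of the proof, constants may depend on this supremum.

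Put $s_N=\sum_{n\in S_N}(\alpha_n+\beta_n)$. Since $d(S)=\infty$, we have $N/s_N\to0$ along a sequence of integers $N=2^{k+1}-1$. Along this sequence,
\[
V_N(\xi):=\prod_{n\in S_N}\frac{1-\beta_n/(is_N\xi)}{1+\alpha_n/(is_N\xi)}\longrightarrow e^{i/\xi}
\]
locally uniformly on $\R\setminus\{0\}$, because $\sum_{n\in S_N}(\alpha_n^2+\beta_n^2)\le(N+1)s_N$. Up to sign, $V_N$ is a dilate of the function $W$ associated with $S_N$, and dilations commute with $\chi$. By Lemma \ref{lem-transfer}, the operators $R_N=V_N(D)\chi V_N^{-1}(D)$ are therefore uniformly bounded on $L^p(\R)$.

For $f,g\in\mathcal S_0$, put $F=V_N^{-1}(D)f$ and $G=V_N(-D)g$. Then
\[
\int g\,R_N(f')+\int g'\,R_Nf=\int_{-\infty}^0(FG)'=F(0)G(0).
\]
Fix $g$ with $\int e^{-i/\xi}\widehat g(\xi)\,d\xi\ne0$ and pass to the limit. We obtain
\begin{equation}\label{functional}
\Big|\int e^{-i/\xi}\widehat f(\xi)\,d\xi\Big|\lesssim\|f\|_p+\|f'\|_p\quad\text{for all }f\in\mathcal S_0 .
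\end{equation}

Now choose $\widehat f(\xi)=e^{i/\xi}\sum_{k=1}^M2^k\psi(2^k\xi)$. The left-hand side of \eqref{functional} is $M\int\psi$. Applying \eqref{osc1} with $m=2^k$, $X=4^{-k}x$ and $\varphi(\zeta)=-1/\zeta$, we get
\[
|f(x)|+|f'(x)|\lesssim\sum_{k=1}^M2^{-k/2}(1+4^{-k}|x|)^{-2}.
\]
This sum is $O((1+|x|)^{-1/4})$ for all $x$, and is $O(2^{-M/2}(4^{-M}|x|)^{-2})$ for $|x|>4^M$. Since $p\ge4$, the right-hand side of \eqref{functional} is $O(M^{1/4})$. Letting $M\to\infty$ gives a contradiction.
\end{proof}

\end{document}
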